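\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{An amplitude threshold guarantees re-entrainment in networks of circadian clocks with sinusoidal phase response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a change of time zone, the central and peripheral circadian clocks must return to an entrained rhythm. We prove that, in mean-field models, this recovery can be certified from the amplitude of the entrained rhythm itself. We consider any finite network of infinite Kuramoto populations with sinusoidal phase response curves, whose cells have Lorentzian or smoothly distributed frequencies or receive independent white noise. At every coupling strength there is a threshold below one such that a solution whose amplitudes stay above it attracts, at the level of order parameters, every solution that starts from a density. The threshold depends neither on the wiring nor on the light and meal schedules, which need not be periodic. For one Lorentzian population of width $\gamma$ and coupling $K$ whose cells differ only in frequency, amplitude $R$ suffices if $K(1-R^2)<\gamma(1+\sqrt{1-R^2})$, and this is optimal over all inputs. For Lorentzian networks with total incoming coupling at most $K$, it suffices that $K\sqrt{1-R^2}<2\gamma$, and this is optimal when couplings may vary in time. In the Lorentzian case we also bound the recovery rate. A version of the criterion holds for the reduced two-harmonic model of Huang, Zhang and Braun. In the unreduced Lorentzian model, by contrast, no threshold exists for a sign-changing trigonometric response curve that contains a higher harmonic.
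\end{abstract}

\section{Introduction}
Circadian time in mammals is kept by many populations of cellular oscillators. The suprachiasmatic nucleus (SCN) follows light, peripheral tissues follow meals, and the populations signal to one another. Huang, Zhang and Braun~\cite{HZB} described this system by two forced populations of Kuramoto oscillators and reduced it to four equations with the Ott--Antonsen ansatz~\cite{OA08}. In their simulations of six-hour shifts, recovery slowed when the SCN's input to the periphery or its response to light was weakened. It did not slow when coupling inside the SCN was weakened, and a large morning meal sped it up. They asked how re-entrainment depends on network topology, on fluctuations in the stimuli and on the shape of the phase response curves.

Underneath these questions is a more basic one: when is recovery guaranteed at all? A population that oscillates on its own can resist a zeitgeber, and even one population under a uniformly rotating force can drift or be bistable~\cite{Antonsen,CS}. A simulation settles the matter for one schedule, one network and one initial state. In practice the wiring is unknown and the schedule is irregular, so a useful criterion should require neither.

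Existing theory treats more special situations. For Lorentzian frequencies and a rotating force, the reduced dynamics is an autonomous planar system. Its bifurcations were mapped by Antonsen et al.~\cite{Antonsen} and by Childs and Strogatz~\cite{CS}, and Lu et al.~\cite{Lu} applied it to jet lag. For the unforced continuum model, Dietert~\cite{Dietert} proved global stability of incoherence at weak enough coupling, and local stability of partially locked states is reviewed in~\cite{DF}. For finite networks of circadian cells, Delaunay et al.~\cite{Delaunay} prove synchronization from initial phases confined to an arc. Contraction theory gives global entrainment under arbitrary periodic inputs~\cite{LS,RBS}, but a self-sustained population is not contracting on its whole state space. We know of no earlier global criterion for self-sustained heterogeneous populations under general forcing.

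Here we show that it is enough to inspect one solution. If that solution keeps a large enough collective amplitude, all others join it. This may seem at odds with the observation that strongly coupled, large-amplitude clocks are hard to entrain~\cite{Abraham}. The difference is that our threshold rises with the coupling. What counts is the amplitude that the zeitgebers add to the one that coupling would sustain alone.

We obtain four main results, all in the limit of infinitely many cells. First, for sinusoidal phase response curves, a threshold exists for every network and every coupling strength, provided the cells have Lorentzian or smooth frequency distributions or white phase noise (Theorem~\ref{thm:general}). No finite-dimensional closure is assumed. Second, for Lorentzian frequencies the criterion is an explicit condition on a spectral radius (Theorem~\ref{thm:matrix}). It reduces to Kuramoto's condition $K<2\gamma$ for one population at zero amplitude, and it extends to the four equations of~\cite{HZB} with their second harmonics. Third, the Lorentzian thresholds are optimal for a single population and for networks with time-dependent couplings (Theorem~\ref{thm:sharp}). Fourth, for a periodically driven Lorentzian population we bound the recovery rate on both sides in terms of the parameters that change with age (Theorem~\ref{thm:rate}). Proposition~\ref{prop:harmonic} shows that the restriction to sinusoidal responses is needed in the unreduced model.

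The proofs use the action of M\"obius maps on sinusoidally coupled oscillators~\cite{MMS} and the associated hyperbolic geometry~\cite{CEM}. We close the feedback loop by a standard small-gain argument~\cite{DRW}. The new ingredient is a bound on the sensitivity of a population to its input that is uniform in the forcing and vanishes as the amplitude approaches one.

\section{Method: comparing two solutions in the hyperbolic plane}
We consider finitely many populations, indexed by $p$. A cell drawn at random from population $p$ obeys
\begin{equation}
d\phi=d\Theta(t)+\im\big[(h(t)+u_p(t))e^{-i\phi}\big]\,dt,\qquad
u_p=\sum_q K_{qp}(t)Z_q,\qquad Z_p=\E\, e^{i\phi}.
\label{eq:model}
\end{equation}
The expectation is over the cells of population $p$, and $|Z_p|$ is its collective amplitude. The coupling $K_{qp}$ from $q$ to $p$ is a complex measurable function of time, so it can include a phase lag. We assume $\sum_q|K_{qp}(t)|\le K$ for all $p$ and $t$.

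Each cell has a bounded measurable complex input $h(t)$ and a continuous real path $\Theta_0(t)$. We call these its \emph{traits}, and they may vary from cell to cell in any way. The free phase $\Theta$ is $\Theta_0$ plus one of three kinds of disorder:
\begin{itemize}
\item[(L)] $\Theta=\Theta_0+\omega t$, where $\omega$ is independent of the traits and has a Lorentzian density $g$ with center $\omega_0$ and half-width $\gamma>0$.
\item[(S)] The same, with any density $g$ such that $g'$ and $g''$ are integrable, that is, $g\in W^{2,1}(\mathbb R)$. Gaussian densities are an example.
\item[(N)] $\Theta=\Theta_0+\sqrt{2D}\,B(t)$, where $D>0$ and $B$ is a standard Brownian motion independent of the traits and of the initial phase.
\end{itemize}
Equation~\eqref{eq:model} is read as an ordinary differential equation for $\phi-\Theta$. Any further noise or frequency spread can be put into $\Theta_0$. Thus (N) covers identical noisy cells as well as the mixture of noise and heterogeneity considered in~\cite{HFB}.

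A stimulus $F(t)$ acting through the response curve $\sigma-A\sin(\phi+\zeta)$ contributes $\sigma F$ to $\dot\Theta_0$ and $Ae^{-i\zeta}F$ to $h$. We call a population \emph{plain} if it is of type (L) and all its cells have the same traits. Without its second harmonics, the model of~\cite{HZB} consists of two plain populations.

A \emph{Schur function} is an analytic function on the upper half-plane with modulus at most one. In case (N) every initial state is \emph{admissible}. In cases (L) and (S) an initial state is admissible if, given the traits, one of the following holds:
\begin{enumerate}
\item the pair $(\phi(0),\omega)$ has a density;
\item given $\omega$, the phase $\phi(0)$ has the wrapped Cauchy law with first moment $z_0(\omega)$, where $z_0$ is a Schur function.
\end{enumerate}
States of the second kind are Ott--Antonsen states. They include partially locked states, since the law is a point mass where $|z_0|=1$. Some restriction is needed, because cells could otherwise be placed exactly on unstable trajectories. A solution is admissible if its initial state is. When we compare two solutions of~\eqref{eq:model}, they differ only in their initial phases.

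In cases (L) and (S), the variable $z=e^{i\phi}$ satisfies
\begin{equation}
dz=iz\,d\Theta_0+\Big[i\nu z+\tfrac12\big(H-\overline Hz^2\big)\Big]dt,\qquad H=h+u_p,
\label{eq:riccati}
\end{equation}
with $\nu=\omega$. Following~\cite{OA08}, we also use this equation for $|z|\le1$ and complex $\nu$ with $\eta=\im\nu\ge0$. Multiplying $z$ and $H$ by $e^{-i\Theta_0}$ removes $\Theta_0$ and changes no modulus or distance, so we omit that term in calculations. Put
\[
y(z)=\sqrt{1-|z|^2},\qquad c(z)=\frac{1+|z|^2}{1-|z|^2}.
\]
A direct calculation gives
\begin{equation}
-\frac{d}{dt}\log(1-|z|^2)=\re(\overline Hz)-\eta\,\big(c(z)-1\big).
\label{eq:balance}
\end{equation}
The open and the closed unit disc are forward invariant. The solution $\Phi_t(z_0;\nu)$ with initial value $z_0$ is continuous in $(z_0,\nu)$, analytic in $z_0$, and a Schur function of $\nu$.

We measure the separation of two points of the open disc by
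\[
s(z,w)=\frac{|z-w|}{y(z)\,y(w)},
\]
which is the hyperbolic sine of half their hyperbolic distance. We have
\begin{equation}
\sqrt{1+s^2}=\frac{|1-\bar zw|}{y(z)y(w)},\qquad |z-w|\le s\,y(w),\qquad y(z)\le(1+2s)\,y(w).
\label{eq:geometry}
\end{equation}
The last inequality follows from the first identity and $1-|z|^2\le|1-\bar zw|+|z-w|$. We also write
\[
a=\frac{1+|zw|}{y(z)y(w)}\ge\sqrt{1+s^2},\qquad b=\frac{1-|zw|}{y(z)y(w)}\ge1,\qquad\text{so that}\quad 2ab=c(z)+c(w).
\]

\begin{lemma}\label{lem:two}
Let $z$ and $w$ solve~\eqref{eq:riccati} in the open disc, with the same $\Theta_0$, the same $\nu$ with $\eta>0$, and inputs $H+v$ and $H$. Wherever $z\ne w$,
\begin{equation}
\frac{d}{dt}\log s^2=\re\frac{v-\bar v zw}{z-w}-\eta\,\big(c(z)+c(w)\big).
\label{eq:two}
\end{equation}
This identity has the following consequences.
\begin{enumerate}
\item[(a)] If $|v|\le\varepsilon$ on $[t_0,t]$, then $s(t)\le\varepsilon/(2\eta)+s(t_0)e^{-\eta(t-t_0)}$.
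\item[(b)] If $v=0$ on $[t_0,t]$, then $|z(t)-w(t)|\le1/\sinh\eta(t-t_0)$. This bound also holds for initial points on the unit circle.
\item[(c)] If $|w|\ge R$ and $|v|\le k|z-w|+\varepsilon$, then
\[
\dot s\le\frac a2\big(\varepsilon-2\eta(1-\theta)\,b\,s\big),\qquad \theta=\frac{k\,(1-R^2)}{\eta\,(1+\sqrt{1-R^2})}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting the two equations gives
\[
\frac{d}{dt}\log|z-w|^2=-2\eta-\re\big(\overline H(z+w)\big)+\re\frac{v-\bar vz^2}{z-w}.
\]
Add~\eqref{eq:balance} for $z$ and for $w$. The common input $H$ cancels, and we obtain~\eqref{eq:two}. Hence, for almost every $t$,
\begin{equation}
\dot s\le\frac a2\,\big(|v|-2\eta\,b\,s\big).
\label{eq:ineq}
\end{equation}
Since $a,b\ge1$, we have $\dot s\le-\eta(s-\varepsilon/2\eta)$ whenever $s\ge\varepsilon/2\eta$. This proves (a).

If $v=0$, then $\dot s\le-\eta s\sqrt{1+s^2}$. The function $1/\sinh\eta(t-t_0)$ solves the corresponding equation and is infinite at $t_0$, so it bounds $s$. This proves (b), and boundary points follow by continuity.

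For (c), write $y=y(w)$. Since $|w|^2=(1+y)(1-y)$,
\begin{equation}
2(1-|zw|)-(1+y)(1-|z|^2)=\big(|z|\sqrt{1+y}-\sqrt{1-y}\,\big)^2\ge0 .
\label{eq:square}
\end{equation}
Therefore
\[
k|z-w|=k\,b\,s\,\frac{y^2(1-|z|^2)}{1-|zw|}\le\frac{2ky^2}{1+y}\,b\,s\le2\eta\theta\,b\,s,
\]
because $y^2/(1+y)$ increases with $y$. Insert this in~\eqref{eq:ineq}.
\end{proof}

The cancellation of $H$ in~\eqref{eq:two} is the reason that our thresholds do not depend on the schedule.

The next lemma is a form of the known attraction to the Ott--Antonsen manifold~\cite{OA09,DF}. We include a proof because our initial densities have no regularity. Let $P_\nu$ denote the Lorentzian density with center $\re\nu$ and half-width $\im\nu$. Every Schur function satisfies $\int z(\omega)P_\nu(\omega)\,d\omega=z(\nu)$.

\begin{lemma}\label{lem:forget}
In cases (L) and (S), for any bounded deterministic input $u_p$, any admissible initial state and any integer $m\ge1$,
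\[
\E\,e^{im\phi(t)}-\E\int\Phi_t(0;\omega)^m g(\omega)\,d\omega\longrightarrow0\qquad(t\to\infty).
\]
\end{lemma}

\begin{proof}
By dominated convergence we may fix the traits. The densities $P_\nu$ span a dense subspace of $L^1(\mathbb R)$, since a bounded function whose harmonic extension vanishes is zero. If the initial state has a density $f(\phi,\omega)$, the difference in question is
\[
\iint\big[\Phi_t(e^{i\phi};\omega)^m-\Phi_t(0;\omega)^m\big]f\,d\phi\,d\omega.
\]
This is a functional of $f\in L^1$ with norm at most $2$. It tends to zero for $f=f_1(\phi)P_\nu(\omega)$ by Lemma~\ref{lem:two}(b), and hence for every $f$.

For an Ott--Antonsen state, the mean value property shows that the difference is the integral of $\Phi_t(z_0(\omega);\omega)^m-\Phi_t(0;\omega)^m$ against $g$. This function is bounded and analytic in the upper half-plane, so the same argument applies.
\end{proof}

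Amplitude is observed at real frequencies, while contraction takes place at complex ones. The two-constants argument of complex analysis connects them.

\begin{lemma}\label{lem:amp}
Let $g$ be a probability density, and let $z$ be a random Schur function with $|\E\int zg|\ge R$. Put $\beta(\nu)=\int\min(P_\nu,g)\in(0,1]$. Then
\[
\E\,y(z(\nu))\le3\,(1-R)^{\beta(\nu)/4}\qquad(\im\nu>0).
\]
\end{lemma}

\begin{proof}
After a fixed rotation, $\E\int zg\ge R$. Let $f=|1-z|/2\le1$. Since $|1-z|^2\le2\re(1-z)$, we have $\E\int f^2g\le(1-R)/2$. The function $\log f$ is subharmonic and nonpositive. With $\beta=\beta(\nu)$, Jensen's inequality gives
\[
\log f(\nu)\le\int\min(P_\nu,g)\log f\le\frac\beta2\log\Big(\frac1\beta\int f^2g\Big).
\]
Also $y(z)^2\le2|1-z|=4f$. By concavity, $\E\,y(z(\nu))\le2\big((1-R)/2\beta\big)^{\beta/4}$. Finally, $(2\beta)^{-\beta/4}\le e^{1/(8e)}<3/2$.
\end{proof}

We can now bound the sensitivity of a population to its input.

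\begin{proposition}\label{prop:gain}
For a population of type (L), (S) or (N) there is a function $\Gamma(R)$, depending only on $K$ and on $\gamma$, $g$ or $D$, such that $\Gamma(R)\to0$ as $R\to1$ and the following holds. Run the population from two admissible states, with deterministic inputs $u$ and $u^*$ bounded by $K$. If the resulting order parameters $Z$ and $Z^*$ satisfy $\liminf|Z^*|>R$, then
\begin{equation}
\limsup_{t\to\infty}|Z-Z^*|\le\Gamma(R)\,\limsup_{t\to\infty}|u-u^*|.
\label{eq:gain}
\end{equation}
The Daido order parameters $\E\,e^{im\phi}$ obey the same bound with an extra factor $m$. In case (L), $\liminf|Z^*|\ge R$ suffices, and
\[
\Gamma(R)=\frac{\sqrt{1-R^2}}{2\gamma}.
\]
\end{proposition}

\begin{proof}
We treat $m=1$. The general case follows from the same estimates and $|z^m-w^m|\le m|z-w|$.

\emph{Cases (L) and (S).} There is a finite complex measure $\mu$ on the upper half-plane such that, for all Schur functions $z$,
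\[
\int zg\,d\omega=\int z\,d\mu,\qquad\text{and}\qquad\int\frac{|\mu|(d\nu)}{\im\nu}<\infty .
\]
In case (L) it is the unit mass at $\omega_0+i\gamma$. In case (S), apply Taylor's formula at $\eta=1$ to $\eta\mapsto\int z(\omega+i\eta)g(\omega)\,d\omega$ and integrate by parts in $\omega$. This gives
\[
\int zg\,d\omega=\int z(\omega+i)\,(g+ig')\,d\omega-\int_0^1\!\!\int z(\omega+i\eta)\,\eta\,g''\,d\omega\,d\eta,
\]
which has the required form.

Let $z(\nu,t)$ and $w(\nu,t)$ be the solutions of~\eqref{eq:riccati} that start at $0$, with inputs $h+u$ and $h+u^*$. Fix $\varepsilon>\limsup|u-u^*|$. For each $\nu$ and each choice of traits, Lemma~\ref{lem:two}(a) and~\eqref{eq:geometry} give $|z-w|\le\varepsilon\,y(w)/(2\im\nu)$ for all large $t$. At all times $|z-w|\le2$. By Lemma~\ref{lem:forget} and dominated convergence,
\[
|Z-Z^*|\le\varepsilon\int\frac{\E\,y(w(\nu,t))}{2\im\nu}\,|\mu|(d\nu)+o(1),\qquad Z^*=\E\int wg+o(1).
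\]
In case (L), concavity gives $\E\,y(w)\le y(\E\,w)\le\sqrt{1-R^2}+o(1)$. In case (S), Lemma~\ref{lem:amp} lets us take
\[
\Gamma(R)=\frac32\int(1-R)^{\beta(\nu)/4}\,\frac{|\mu|(d\nu)}{\im\nu},
\]
which tends to zero by dominated convergence.

\emph{Case (N).} Rescale time so that $D=1$. On a window $[t-\tau,t]$, the noise $\sqrt2B$ is a bridge plus a linear drift with slope
\[
\omega=\sqrt2\,\big(B(t)-B(t-\tau)\big)/\tau.
\]
This slope has the Gaussian density $g_\tau\propto e^{-\tau\omega^2/4}$. It is independent of the bridge, of the earlier noise, of the traits and of the initial phase. With these held fixed, $e^{i\phi(t)}$ is the value at $\omega$ of a Schur function, obtained by solving~\eqref{eq:riccati} on the window with the bridge added to $\Theta_0$. Since $|g_\tau(\omega+2i)|=e^\tau g_\tau(\omega)$, a shift of the contour shows that any two such functions satisfy
\begin{equation}
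\big|\E[z(\omega)-w(\omega)]\big|\le e^{\tau}\,\E\,|z(\omega+2i)-w(\omega+2i)|.
\label{eq:shift}
\end{equation}

Choose $t_0$ so that $|Z^*|\ge R$ after $t_0$, and put $\varepsilon=\sup_{t\ge t_0}|u-u^*|\le2K$. Fix $t\ge t_0+1$ and let $N=\lfloor t-t_0\rfloor$. For $0\le n\le N$, let $z_n$ be $e^{i\phi(t)}$ for a cell that follows the starred run until time $t-n$ and receives $u$ afterwards. Let $z_\infty$ be $e^{i\phi(t)}$ for a cell of the unstarred run with the same traits and noise. Then
\begin{equation}
Z(t)-Z^*(t)=\sum_{n<N}\E(z_{n+1}-z_n)+\E(z_\infty-z_N).
\label{eq:telescope}
\end{equation}
By~\eqref{eq:shift} with $\tau=N$ and Lemma~\ref{lem:two}(b), the last term has modulus at most $e^N/\sinh2N$.

For the $n$th term take $\tau=n+1$ and $\nu=\omega+2i$. The orbits that end at $z_0$, $z_n$ and $z_{n+1}$ start the window at the same point. Move that point slightly inside the disc. The inputs of $z_n$ and $z_{n+1}$ differ only during the first unit of time, so Lemma~\ref{lem:two}(a) gives
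\[
s(z_{n+1},z_n)\le\tfrac14\varepsilon e^{-2n},\qquad s(z_n,z_0)\le\tfrac14\varepsilon\le\tfrac12K.
\]
By~\eqref{eq:geometry},
\[
|z_{n+1}-z_n|\le\tfrac14\,\varepsilon\,e^{-2n}\,(1+K)\,y(z_0).
\]
This bound persists as the starting point returns to the circle. At real slopes $\E\,z_0=Z^*(t)$, so Lemma~\ref{lem:amp} applies with $g=g_\tau$. Writing $\beta_\tau$ for the corresponding exponent, we obtain
\[
\E\,y\big(z_0(\omega+2i)\big)\le Y_\tau(R):=3\int(1-R)^{\beta_\tau(\omega+2i)/4}g_\tau(\omega)\,d\omega .
\]
Now use~\eqref{eq:shift} in~\eqref{eq:telescope}, let $t\to\infty$, and then let $t_0\to\infty$. This proves~\eqref{eq:gain} with
\[
\Gamma(R)=\frac{1+K}4\sum_{n\ge0}e^{1-n}\,Y_{n+1}(R).
\]
Each $Y_\tau$ is at most $3$ and tends to zero as $R\to1$, so $\Gamma(R)\to0$.
\end{proof}

\section{Results: amplitude thresholds for re-entrainment}
We say that an admissible solution $Z^*$ of~\eqref{eq:model} is \emph{globally attracting} if every admissible solution satisfies $Z_p(t)-Z_p^*(t)\to0$ for all $p$. In the application, $Z^*$ is the rhythm entrained to the new time zone. Global attraction then means recovery from every shift, in either direction, and from any admissible misalignment between the clocks.

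\subsection{A threshold for every network}

\begin{theorem}\label{thm:general}
Let every population in~\eqref{eq:model} be of type (L), (S) or (N). For each $p$ there is a number $R_p^\sharp<1$, depending only on $K$ and on that population's $\gamma$, $g$ or $D$, with the following property. Any admissible solution such that
\[
R_p:=\liminf_{t\to\infty}|Z_p^*(t)|>R_p^\sharp\qquad\text{for all }p
\]
is globally attracting, and the differences of all higher Daido order parameters also tend to zero. For a population of type (L), the condition on $R_p$ can be replaced by
\begin{equation}
K\sqrt{1-R_p^2}<2\gamma_p .
\label{eq:network}
\end{equation}
\end{theorem}

\begin{proof}
Choose $R_p^\sharp$ so that $\Gamma_p:=\Gamma(R_p^\sharp)$ satisfies $K\Gamma_p<1$. Under~\eqref{eq:network}, take $\Gamma_p=\sqrt{1-R_p^2}/2\gamma_p$ instead. Given another admissible solution, let $e_p=\limsup|Z_p-Z_p^*|$ and $e=\max_pe_p$. Then $\limsup|u_p-u_p^*|\le Ke$, so Proposition~\ref{prop:gain} gives $e_p\le K\Gamma_pe$ for every $p$. Hence $e=0$. It follows that $u_p-u_p^*\to0$, and the proposition gives the claim for the higher order parameters.
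\end{proof}

Read in reverse, the theorem restricts every failure of entrainment. If two admissible solutions do not converge to each other, as happens with bistability or collective chaos, then no admissible solution keeps all its amplitudes above threshold.

The hypothesis can also be checked on uncoupled cells. Suppose the stimuli alone give a population a lower limiting amplitude above $R$. Proposition~\ref{prop:gain} with $u^*=0$ shows that its lower limiting amplitude in the network is at least $R-K\Gamma(R)$, which exceeds $R_p^\sharp$ when $R$ is close enough to one.

\subsection{An explicit criterion for Lorentzian frequencies}
For plain populations in Ott--Antonsen states, $z_p=Z_p$ solves~\eqref{eq:riccati} with $\nu=\omega_{0,p}+i\gamma_p$. We allow one more term in the input:
\begin{equation}
H_p=h_p+\sum_qK_{qp}z_q+J_p(t)\,\bar z_p ,
\label{eq:reduced}
\end{equation}
with $J_p$ bounded and measurable. We call~\eqref{eq:riccati} with this input the \emph{reduced equations}. A second harmonic $-A_2\sin(2\phi+\zeta_2)$ in the response to $F(t)$ enters the four equations of~\cite{HZB} as $\frac12(J\bar z-\bar Jz^3)$, with $J=A_2e^{-i\zeta_2}F$. So those equations are of this form.

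Let $k_{qp}=\sup_t|K_{qp}|$ for $q\ne p$, and $k_{pp}=\sup_t(|K_{pp}|+|J_p|)$, where $J_p=0$ for the model~\eqref{eq:model}. Given amplitudes $R_p\in[0,1)$, put $y_p=\sqrt{1-R_p^2}$ and define a matrix $M$ by
\begin{equation}
M_{pq}=\frac{k_{qp}\,y_q}{2\gamma_p}\quad(q\ne p),\qquad
M_{pp}=\begin{cases}\dfrac{k_{pp}\,y_p^2}{\gamma_p(1+y_p)}&\text{if $p$ is plain,}\\[2.5ex]
\dfrac{k_{pp}\,y_p}{2\gamma_p}&\text{otherwise.}\end{cases}
\label{eq:M}
\end{equation}

\begin{theorem}\label{thm:matrix}
Suppose that the spectral radius of $M$ is smaller than some $\rho<1$.
\begin{enumerate}
\item[(a)] If all populations in~\eqref{eq:model} are of type (L), then any admissible solution with $\liminf|Z_p^*|\ge R_p$ for all $p$ is globally attracting.
\item[(b)] Let $z^*$ solve the reduced equations in the open disc, with $|z_p^*(t)|\ge R_p$ for all $p$ and all $t\ge0$. Then every solution in the closed disc satisfies
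\[
|z_p(t)-z_p^*(t)|\le Ce^{-\lambda t},\qquad\lambda=(1-\rho)\min_p\frac{\gamma_p}{1-R_p^2},
\]
where $C$ depends only on $M$, $\rho$, the $\gamma_p$ and the $R_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x_p=\limsup|Z_p-Z_p^*|/y_p$. We claim that $x\le Mx$ componentwise. For a population that is not plain, this is Proposition~\ref{prop:gain}.

For a plain population, let $z$ and $w$ be $\Phi_t(0;\omega_{0,p}+i\gamma_p)$ for the two solutions. By Lemma~\ref{lem:forget}, $Z_p=z+o(1)$ and $Z_p^*=w+o(1)$. Thus $|w|\ge R_p-o(1)$, and the inputs differ by at most
\[
k_{pp}|z-w|+\sum_{q\ne p}k_{qp}y_qx_q+o(1).
\]
The hypothesis forces $M_{pp}<1$. Lemma~\ref{lem:two}(c), with $a,b\ge1$, now gives
\[
x_p\le\limsup s(z,w)\le\frac1{1-M_{pp}}\sum_{q\ne p}M_{pq}x_q.
\]
This proves the claim. Hence $x\le M^nx\to0$.

(b) The vector $\xi=(\rho I-M)^{-1}\mathbf 1$ is positive and satisfies $M\xi\le\rho\xi$. By continuity it is enough to treat solutions in the open disc. Put $s_p=s(z_p,z_p^*)$ and $V=\max_ps_p/\xi_p$. At an index $p$ where the maximum is attained,
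\[
\sum_{q\ne p}k_{qp}|z_q-z_q^*|\le2\gamma_p\sum_{q\ne p}M_{pq}s_q\le2\gamma_p(\rho-M_{pp})s_p .
\]
Lemma~\ref{lem:two}(c) and $b\ge1$ give $\dot s_p\le-(1-\rho)\gamma_p\,ab\,s_p$. Since $ab\ge(1+c(z_p^*))/2\ge y_p^{-2}$, we get $\dot V\le-\lambda V$. Since also $ab\ge s_p$, we get $\dot V\le-c_0V^2$ with $c_0=(1-\rho)\min_p\gamma_p\xi_p$. The second inequality gives $V(1)\le1/c_0$ for every initial state. The first gives exponential decay after that, and for $t\le1$ we use $|z_p-z_p^*|\le2$.
\end{proof}

In a hierarchy with no feedback between populations, $M$ is triangular. For plain populations the criterion then splits into one condition for each:
\begin{equation}
k_{pp}\,(1-R_p^2)<\gamma_p\Big(1+\sqrt{1-R_p^2}\Big).
\label{eq:single}
\end{equation}
For comparison, an unforced population with coupling $K>2\gamma$ runs at the amplitude given by $K(1-R^2)=2\gamma$. Table~\ref{tab} shows that the two amplitudes are close for the parameters of~\cite{HZB}.

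\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Population & Coupling & $\gamma$ & Free-running amplitude & Threshold\\
\hline
Central & 0.065 & 0.024 & 0.511 & 0.573\\
Central, reduced coupling & 0.03 & 0.024 & 0 & none needed\\
Peripheral & 0.065 & 0.03 & 0.277 & 0.318\\
\hline
\end{tabular}
\caption{Thresholds from~\eqref{eq:single}, rounded up, for the couplings and widths of~\cite{HZB} with sinusoidal responses and no upward coupling.}
\label{tab}
\end{table}

The weak upward coupling changes little. With $K_{LF}=0.06$, $K_{FL}=0.0005$ and $R_L=R_F=0.6$, both diagonal entries of $M$ are below one, and
\[
(1-M_{LL})(1-M_{FF})>0.0085>0.0067>M_{LF}M_{FL}.
\]
So with sinusoidal responses, a rhythm whose two amplitudes stay at or above $0.6$ is globally attracting under any schedule. For the reduced equations with second harmonics of size $0.2$ and stimuli bounded by one, the same calculation with $k_{pp}=0.265$ shows that amplitudes of $0.94$ suffice.

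\subsection{Optimality of the thresholds}

\begin{theorem}\label{thm:sharp}
Let $K>2\gamma>0$.
\begin{enumerate}
\item[(a)] Let $R\in(0,1)$ solve $K(1-R^2)=\gamma(1+\sqrt{1-R^2})$. A single plain population with coupling $K$, width $\gamma$ and a suitable rotating input has a solution of constant amplitude $R$ that is not globally attracting.
\item[(b)] Let $R\in(0,1)$ satisfy $K\sqrt{1-R^2}>2\gamma$. There is a network of plain populations of width $\gamma$, with periodic inputs and periodic couplings satisfying $\sum_q|K_{qp}(t)|\le K$, in which a solution with all amplitudes equal to $R$ is not globally attracting.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find two solutions of the reduced equations with $J=0$ in the open disc, since these come from wrapped Cauchy initial densities. Write $y=\sqrt{1-R^2}$.

(a) Take $\Theta_0=0$ and $h=h_0e^{i\omega_0t}$ with $h_0$ real. For real $x$, the function $xe^{i\omega_0t}$ is a solution exactly when $h_0=f(x):=2\gamma x/(1-x^2)-Kx$. Now
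\[
f(R)-f(-S)=(R+S)\Big[\frac{2\gamma(1-RS)}{(1-R^2)(1-S^2)}-K\Big].
\]
For $S=\sqrt{(1-y)/(1+y)}$, equality holds in~\eqref{eq:square}, so the bracket equals $\gamma(1+y)/y^2-K=0$. With $h_0=f(R)$, both $Re^{i\omega_0t}$ and $-Se^{i\omega_0t}$ are solutions.

(b) We prescribe the two solutions and then solve for the inputs. The fields $i\dot\Theta_0z+\frac12(H-\overline Hz^2)$ form the three-dimensional space of infinitesimal hyperbolic isometries. Their values at two distinct points of the disc give every pair of velocities that preserves $s$, each exactly once. Hence any Lipschitz paths $z\ne w$ and any bounded $v$ that satisfy~\eqref{eq:two} are realized by a unique choice of $\dot\Theta_0$ and $H$. This choice is bounded and periodic if the data are periodic.

In every population, keep $w=R$ fixed. The direction of $z$ as seen from $w$ is ours to choose, and $s$ follows from~\eqref{eq:two}. Let $s_0=s(0,R)=R/y$. We use two positions of $z$.

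In the \emph{sending} position, $z$ is real and smaller than $R$. If $s\ge s_0$, then $z\le0$, and so $|z-w|\ge R$.

In the \emph{listening} position, $|z|=R$, which is possible whenever $s<2R/y^2$. Here $\re[(v-\bar vzw)/(z-w)]=(1+R^2)\re[v/(z-w)]$. If $v$ is a positive multiple of $z-w$, then~\eqref{eq:two} becomes
\begin{equation}
\dot s=c(R)\,\big(\tfrac12|v|-\gamma s\big).
\label{eq:listen}
\end{equation}

By hypothesis $KR/2\gamma>s_0$. Choose $s_1$ with $s_0<s_1<\min(KR/2\gamma,\,2R/y^2)$, and start in the listening position with $s=s_1$. With $v=0$, spend a time $\tau$ turning to the sending position, a time $\tau$ there, and a time $\tau$ turning back. During these steps $s$ decreases at a rate bounded independently of $\tau$, so $s\ge s_0$ if $\tau$ is small. Next listen with $|v|=KR$. By~\eqref{eq:listen}, $s$ returns to $s_1$ in finite time. Hold it there with $|v|=2\gamma s_1<KR$ until the total time is $N\tau$ for some integer $N$, and repeat.

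Let $N$ populations follow this cycle with delays $0,\tau,\dots,(N-1)\tau$. At each time some population $j$ is sending. Put $K_{jp}=v_p/(z_j-R)$, and let all other couplings vanish at that time. Then $|K_{jp}|\le K$. Finally set $h_p=H_p-K_{jp}R$, where $H_p$ is the input realized above. Both $(z_p)$ and the constant state $(R,\dots,R)$ solve the network equations, and they remain a positive distance apart.
\end{proof}

For strong coupling, the two conditions have different scales. A single population needs $1-R^2$ to be of order $\gamma/K$, while the worst network needs it to be of order $(\gamma/K)^2$.

\subsection{Aging, meals and the recovery rate}
Amplitudes fall during the night, so a criterion that uses only daily averages is also useful. Consider one plain population with constant real coupling $K\ge0$, whose $h$ and $\dot\Theta_0$ are bounded and have a common period. The reduced equation with $J=0$ maps the closed disc into its interior, so it has a periodic solution $w$ by Brouwer's theorem. Write $R(t)=|w(t)|$, and let $\langle\cdot\rangle$ denote the average over a period. The quantity
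\[
W=\big\langle\re(\bar hw)\big\rangle
\]
is the average of the external input in phase with the rhythm, weighted by the amplitude.

\begin{theorem}\label{thm:rate}
In this setting the following hold.
\begin{enumerate}
\item[(a)] If $\big\langle2\gamma/(1-R^2)-K(1+R)\big\rangle>0$, then every admissible solution satisfies $Z-w\to0$. This remains true if that solution receives the input $h+o(1)$.
\item[(b)] Let $z\ne w$ be a solution of the same reduced equation with $z-w\to0$. Every limit point of $-t^{-1}\log|z-w|$ lies in $[\lambda_0,\lambda_0+K\langle R^2\rangle]$, where
\begin{equation}
\lambda_0=W+\gamma-\tfrac12K\big(1-\langle R^2\rangle\big).
\label{eq:rate}
\end{equation}
\item[(c)] Suppose that $\dot\Theta_0=\sigma F$ and $h=Ae^{-i\zeta}F+h_1$, where $F$ is real, bounded and has the same period, and $A>|\sigma|$. The hypothesis of (a) holds whenever
\[
\sqrt{A^2-\sigma^2}\,\langle F\rangle\ge\frac{2K}\gamma\Big(\sqrt{\omega_0^2+\gamma^2}+K+\sup|h_1|\Big).
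\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $z=\Phi_t(0;\omega_0+i\gamma)$, so that $Z=z+o(1)$ by Lemma~\ref{lem:forget}. The inputs of $z$ and $w$ differ by $v=K(z-w)+o(1)$. They are bounded, so~\eqref{eq:balance} keeps both orbits in a compact subset of the open disc. By~\eqref{eq:two} and $c(z)\ge1$,
\[
\dot s\le-\frac s2\Big(\frac{2\gamma}{1-R^2}-K(1+R)\Big)+o(1).
\]
The bracket is periodic with positive mean, so $s\to0$.

(b) Now $v=K(z-w)$, so the first term on the right of~\eqref{eq:two} lies between $K(1-|zw|)$ and $K(1+|zw|)$. Since $z-w\to0$, the limit points lie between
\[
\gamma\langle c(w)\rangle-\tfrac12K(1+\langle R^2\rangle)\qquad\text{and}\qquad\gamma\langle c(w)\rangle-\tfrac12K(1-\langle R^2\rangle).
\]
Averaging~\eqref{eq:balance} over a period gives $\gamma\langle c(w)\rangle=\gamma+K\langle R^2\rangle+W$, which yields the stated interval.

(c) Let $\phi_+$ be the zero of $\sigma-A\sin(\phi+\zeta)$ at which $A\cos(\phi_++\zeta)=\sqrt{A^2-\sigma^2}$. Consider
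\[
\ell(w)=\log\frac{1-|w|^2}{|w-e^{i\phi_+}|^2}.
\]
The terms of~\eqref{eq:riccati} that contain $F$ vanish at $e^{i\phi_+}$. The calculation that gave~\eqref{eq:two} shows that they contribute exactly $\sqrt{A^2-\sigma^2}\,F$ to $\dot\ell$. The other terms have modulus at most $C_1(1+R^2)/2$, where $C_1=\sqrt{\omega_0^2+\gamma^2}+K+\sup|h_1|$. Since $|\nabla\ell|=2/(1-R^2)$, they contribute at most $C_1c(w)$ in modulus. But $\langle\dot\ell\rangle=0$, so $C_1\langle c(w)\rangle\ge\sqrt{A^2-\sigma^2}\,\langle F\rangle$. The assumption gives $\gamma\langle c(w)\rangle\ge2K$, and hence $\langle2\gamma/(1-R^2)\rangle=\gamma+\gamma\langle c(w)\rangle>2K\ge K\langle1+R\rangle$.
\end{proof}

Part (a) can be applied one population at a time down a hierarchy without upward coupling. Part (c) shows that a large enough daily dose entrains a tissue from every admissible state, however weak its input from the SCN has become.

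For the peripheral clock of~\cite{HZB} with a sinusoidal response, and in the notation of that paper,
\[
W=K_{LF}\big\langle R_LR_F\cos(\psi_L-\psi_F+\alpha)\big\rangle+A_1\big\langle FR_F\cos(\psi_F+\zeta_1)\big\rangle.
\]
For the central clock without upward coupling, $W=B_1\langle LR_L\cos(\psi_L+\beta_1)\rangle$. Sympathetic input, light sensitivity and meal timing therefore enter the guaranteed rate~\eqref{eq:rate} directly. The direct contribution of internal coupling is limited. Whenever $\langle R^2\rangle$ is at least its free-running value, we have $W\le\lambda_0\le W+\gamma$, whatever $K$ may be. This is consistent with the contrast among the three effects of aging found in~\cite{HZB}, although $W$ also depends on each parameter through the rhythm $w$.

\subsection{Higher harmonics in the unreduced model}
Theorem~\ref{thm:matrix}(b) allows second harmonics in the reduced equations. The cells that those equations approximate behave differently.

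\begin{proposition}\label{prop:harmonic}
Let $Q(\phi)=\sum_jQ_je^{ij\phi}$ be a real trigonometric polynomial that takes both signs, with $Q_k\ne0$ for some $k\ge2$. Consider uncoupled cells $\dot\phi=\omega+L(t)Q(\phi)$ with Lorentzian frequencies. For every $R<1$ there are a positive periodic stimulus $L$ and two initial densities whose order parameters both have modulus at least $R$ at all times and stay a positive distance apart.
\end{proposition}

\begin{proof}
Choose a short arc around a zero of $Q$, with $Q>0$ at its left end and $Q<0$ at its right end. Choose a bounded interval $I$ that contains nearly all the frequencies. If $L_0>1$ is large and $L\ge L_0-1$, the arc is forward invariant for all $\omega\in I$. Start these cells in the arc. When the arc is short enough and $I$ is large enough, the amplitude stays above $R$ whatever the other cells do.

Take $L=L_0+\cos k\Omega t$ and $\omega=\Omega-L_0Q_0$. The phase $\vartheta=\phi-\Omega t$ obeys
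\[
\dot\vartheta=L_0\big(Q(\vartheta+\Omega t)-Q_0\big)+\cos(k\Omega t)\,Q(\vartheta+\Omega t).
\]
The time average of the right side is $\re(Q_ke^{ik\vartheta})$, which has $k$ hyperbolic attracting zeros spaced by $2\pi/k$. By the averaging theorem~\cite[Theorem 4.1.1]{GH}, for large $\Omega$ each of them lies within $O(1/\Omega)$ of a hyperbolic attracting periodic solution. These solutions and their trapping neighborhoods persist on a small frequency interval $I'$, which is disjoint from $I$ when $\Omega$ is large.

Let the two initial densities agree for $\omega\notin I'$. For $\omega\in I'$, concentrate them near two adjacent attracting solutions. With $\Omega$ large and the neighborhoods small, the order parameters differ by at least $\sin(\pi/k)\int_{I'}g$ for all time.
\end{proof}

The discrepancy in this example is small but permanent. It is carried by cells that lock to a subharmonic of the stimulus and keep a record of their initial phase.

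\section{Discussion}
For mean-field clocks with sinusoidal responses, the amplitude of one rhythm can certify recovery from every admissible perturbation. The certificate needs only a bound on the coupling and a description of the disorder. It allows arbitrary wiring, fluctuating schedules, conflicting zeitgebers and cells that differ in their sensitivity to light or food. It also suggests a specific measurement. The informative comparison is between the coherence of a tissue under its normal inputs and its coherence in isolation. For a plain self-sustained population the latter determines $K/\gamma$, and with it the threshold~\eqref{eq:single}.

Several limits remain. First, the criterion is sufficient, and a particular rhythm may be globally attracting without meeting it. Optimality in Theorem~\ref{thm:sharp} refers to the worst input and the worst initial state. Second, we have not found the optimal threshold for recurrent networks with constant couplings. The thresholds in cases (S) and (N) are also not optimized and may be very close to one. Third, we have not checked whether the rhythms simulated in~\cite{HZB} reach the amplitude that Theorem~\ref{thm:matrix}(b) requires when second harmonics are present. Finally, Proposition~\ref{prop:harmonic} shows that in the unreduced noiseless model with such response curves, amplitude can at best certify recovery up to a small remainder. Bounding that remainder in terms of the amplitude, for measured response curves, is a natural next problem.

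\begin{thebibliography}{99}
\bibitem{HZB} Y. Huang, Y. Zhang and R. Braun. A minimal model of peripheral clocks reveals differential circadian re-entrainment in aging. arXiv:2212.13579 (2022).
\bibitem{OA08} E. Ott and T. M. Antonsen. Low dimensional behavior of large systems of globally coupled oscillators. \emph{Chaos} \textbf{18}, 037113 (2008).
\bibitem{Antonsen} T. M. Antonsen, R. T. Faghih, M. Girvan, E. Ott and J. Platig. External periodic driving of large systems of globally coupled phase oscillators. \emph{Chaos} \textbf{18}, 037112 (2008).
\bibitem{CS} L. M. Childs and S. H. Strogatz. Stability diagram for the forced Kuramoto model. \emph{Chaos} \textbf{18}, 043128 (2008).
\bibitem{Lu} Z. Lu, K. Klein-Carde\~na, S. Lee, T. M. Antonsen, M. Girvan and E. Ott. Resynchronization of circadian oscillators and the east-west asymmetry of jet-lag. \emph{Chaos} \textbf{26}, 094811 (2016).
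\bibitem{Dietert} H. Dietert. Stability and bifurcation for the Kuramoto model. \emph{J. Math. Pures Appl.} \textbf{105}, 451--489 (2016).
\bibitem{DF} H. Dietert and B. Fernandez. The mathematics of asymptotic stability in the Kuramoto model. \emph{Proc. R. Soc. A} \textbf{474}, 20180467 (2018).
\bibitem{Delaunay} F. Delaunay et al. A Kuramoto phase model to explore the synchronisation of a network of circadian clocks. arXiv:2607.21214 (2026).
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica} \textbf{34}, 683--696 (1998).
\bibitem{RBS} G. Russo, M. di Bernardo and E. D. Sontag. Global entrainment of transcriptional systems to periodic inputs. \emph{PLoS Comput. Biol.} \textbf{6}, e1000739 (2010).
\bibitem{Abraham} U. Abraham et al. Coupling governs entrainment range of circadian clocks. \emph{Mol. Syst. Biol.} \textbf{6}, 438 (2010).
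\bibitem{MMS} S. A. Marvel, R. E. Mirollo and S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action. \emph{Chaos} \textbf{19}, 043104 (2009).
\bibitem{CEM} B. Chen, J. R. Engelbrecht and R. Mirollo. Hyperbolic geometry of Kuramoto oscillator networks. \emph{J. Phys. A} \textbf{50}, 355101 (2017).
\bibitem{DRW} S. Dashkovskiy, B. S. R\"uffer and F. R. Wirth. An ISS small gain theorem for general networks. \emph{Math. Control Signals Syst.} \textbf{19}, 93--122 (2007).
\bibitem{HFB} K. M. Hannay, D. B. Forger and V. Booth. Macroscopic models for networks of coupled biological oscillators. \emph{Sci. Adv.} \textbf{4}, e1701047 (2018).
\bibitem{OA09} E. Ott and T. M. Antonsen. Long time evolution of phase oscillator systems. \emph{Chaos} \textbf{19}, 023117 (2009).
\bibitem{GH} J. Guckenheimer and P. Holmes. \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields} (Springer, 1983).
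\end{thebibliography}

\end{document}
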